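# The Exact Jump-Separation Boundary for High-Frequency Prices under Unknown Microstructure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a price jump must be before its presence and direction can be read from $n$ noisy observations. Let $H(u)$ be the squared Hellinger distance between the noise density and its shift by $u$. Under regular variation of $H$ and a tail condition on likelihood ratios, the critical size $\delta_n$ satisfies $2\kappa n\delta_n^2H(\delta_n)\sim\sigma^2\log^2 n$, where $\sigma$ is the spot volatility and $\kappa$ is an explicit information constant. Below this size every test fails, even with known noise law and volatility. Above it, one detector that knows neither finds the jump and its sign. The formula covers smooth noise, one-sided limit order noise, Gamma noise of unknown shape in $(0,2)$, and quotes mixed with transient spikes. We also solve the problem in which both bids and asks are observed and a sparse random set of quotes is corrupted arbitrarily. There the rate improves to $(\log n/n)^{1/3}$, the sharp threshold disappears, and the optimal power is given by a variational problem in a Poisson field.

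## 1 Introduction

An abrupt move in a limit order book may be a lasting jump of the efficient price, a fast diffusive move, or a few dislocated quotes. Any method that uses jumps as a directional signal must tell these apart. Chauhan & Xu build such a signal, the Jump Spike Pressure Index. Their consistency theorem *assumes* jump separation: each jump residual must stand out from every noise residual. Its target is a residual oracle, and they leave open both the recovery of structural jumps and the link to formal jump tests under order-book noise.

This paper asks how much separation is necessary, and whether that amount suffices when the noise law is unknown.

Earlier work gives sufficient conditions for particular kinds of noise.

- For centered noise, Lee & Mykland (2012), Aït-Sahalia et al. (2012) and Ma & Feng (2026) construct tests from local averages, which operate near the scale $n^{-1/4}$. Koike (2017) and Bibinger et al. (2019) treat efficient estimation of a jump at a given time.
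- For the one-sided noise of Bibinger et al. (2016), Bibinger, Hautsch & Ristig (2026) use local minima to detect jumps of size $n^{-a}$ for every $a<1/3$. Their critical value has order $n^{-1/3}\log n$.
- Bibinger, Grüber & Jirak (2026) find that the behavior of the noise at its edge differs across stocks. They leave jump inference and adaptation in that setting to future work.

We know of no earlier exact boundary for a price jump at an unknown time in these models.

The boundary comes from the cheapest way in which a continuous price can imitate a jump. If the imitation is off by $v(t)$ at time $t$, it costs about
$$\int\Big[\frac{\dot v^2}{2\sigma^2}+nK(v)\Big]dt$$
in log-likelihood, where $K(u)$ is the Kullback–Leibler divergence caused by shifting the noise by $u$. The least cost is an integral of $\sqrt{2nK}/\sigma$, a distance of the type introduced by Agmon (1982). A jump becomes visible when this cost exceeds the logarithm of the number of places where it could hide.

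Theorem 1 shows that one detector reaches the resulting boundary for every noise law in a large nonparametric class. Theorem 2 gives the matching lower bound. For the standard one-sided model the critical size is $(\sigma^2\log^2n/(2f(0+)n))^{1/3}$, smaller than the critical value above by a factor of order $(\log n)^{1/3}$. Theorem 3 shows that observing the other side of the book gains this factor again, and it identifies the optimal power under sparse adversarial spikes.

## 2 Problem Setup

### 2.1 Notation and Observation Model

The latent log-price and the observations are
$$Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad J_t=\sum_k\Delta_k\mathbf 1\{t\ge\tau_k\},$$
$$X_i=Y_{i/n}+\xi_i,\qquad i=1,\dots,n.$$
The $\xi_i$ are i.i.d. with density $f$ and independent of all latent processes. We write $L=\log n$, $f_u=f(\cdot-u)$ and $Y^c=Y-J$. Unspecified constants may depend on the model but not on $n$.

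### 2.2 Information Carried by a Price Shift

For densities $p,q$ and $M\ge2$, define
$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad D_M(p,q)=\sup_{|\psi|\le M}\int\big[p\psi-q(e^\psi-1)\big].$$
The supremum is attained by $\psi_M(p,q)$, which is $\log(p/q)$ clipped to $[-M,M]$ and set to zero where $p=q=0$. As $M\to\infty$, $D_M$ increases to the Kullback–Leibler divergence. Put
$$H(u)=h^2(f_u,f),\qquad K_M(u)=D_M(f_u,f),\qquad \kappa_\pm=\lim_{M\to\infty}\liminf_{u\to0\pm}\frac{K_M(u)}{H(u)}.$$
Lemma 1 below gives $\kappa_\pm\in[1/4,\infty]$. When $H$ is regularly varying at zero with index $\alpha>0$, let
$$\kappa=\big(\kappa_+^{-1/\alpha}+\kappa_-^{-1/\alpha}\big)^{-\alpha}.$$
Let $d=d_n$ be the smallest positive solution of $nd^2H(d)=L^2$. The **separation boundary** is
$$\delta_n(\sigma)=\Big(\frac{\sigma^2}{2\kappa}\Big)^{1/(2+\alpha)}d_n.$$
For finite $\kappa$ it satisfies $2\kappa n\delta_n^2H(\delta_n)\sim\sigma^2L^2$.

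## 3 Proposed Detection Method

The detector looks for two adjacent price plateaus that no continuous path can plausibly connect. Set
$$M=2+\sqrt{\log L},\qquad \varepsilon=1/M,\qquad R=\lceil L^{2/3}\rceil.$$
For families of densities $\mathbf p=(p_i)$ and $\mathbf q=(q_i)$ on a common set of observation indices, write $\mathbf h^2(\mathbf p,\mathbf q)=\sum_ih^2(p_i,q_i)$ and
$$S_M(\mathbf p,\mathbf q)=\sum_i\Big[\int p_i\psi_i-\psi_i(X_i)\Big],\qquad\psi_i=\psi_M(p_i,q_i).$$
We run the procedure twice and pool the alarms. One run trains on the times $(3/4,1]$ and scans $[0,2/3]$. The other trains on $[0,1/4]$ and scans $[1/3,1]$.

**Step 1: Noise pilot.** Let $\mathbb G=n^{-2}\mathbb Z\cap[-n,n]$. A candidate is a family $\mathbf p=(g_{x_i})$ over the training indices, where:

- $(x_i)$ is a step sequence with values in $\mathbb G$;
- $g=\phi^2/\int\phi^2$, for a nonzero compactly supported step function $\phi\ge0$ with knots and heights in $\mathbb G$.

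Let $\operatorname{pen}(\mathbf p)$ be $L^{3/2}$ times the total number of pieces of $x$ and $\phi$. Minimize
$$\operatorname{crit}(\mathbf p)=\operatorname{pen}(\mathbf p)+\max_{\mathbf q}\Big\{S_2(\mathbf p,\mathbf q)-\tfrac1{16}\mathbf h^2(\mathbf p,\mathbf q)-\operatorname{pen}(\mathbf q)\Big\},$$
and call the selected density $\hat f$. This step adapts estimation by robust pairwise tests (Birgé, 2006; Baraud & Birgé, 2018), using the clipped ratios of Huber (1965).

Define $\hat H$ and $\hat K_M$ from $\hat f$. Let $\hat d$ be the smallest $u\in2^{\mathbb Z}$ with $nu^2\hat H(u)\ge L^2$.

**Step 2: Local volatility.** Let $\bar X(t)$ average the $\lceil\sqrt n\rceil$ observations nearest to $t$, and put $w=n^{-1/8}$. Following the truncation idea of Mancini (2009), let $\tilde\sigma_t^2$ be the average of
$$w^{-1}\min\big\{(\bar X(jw)-\bar X((j-1)w))^2,\ w^{3/4}\big\}$$
over the $\lceil w^{-1/2}\rceil$ intervals $[(j-1)w,jw]\subset[0,1]$ nearest to $t$. Let $\hat\sigma_t$ be the smallest multiple of $\varepsilon$ exceeding $\tilde\sigma_t+\varepsilon$.

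**Step 3: Block certificates.** Cut the scanned observations into blocks of size $m=\lceil n\hat d^2L^{-3/2}\rceil$, each occupying a time interval of length $m/n$. The *levels* are the points of $\hat dL^{-3}\mathbb Z\cap[-3n,3n]$. A block *certifies* the level $z$ if, with sums taken over that block,
$$S_M(\hat f_z,\hat f_y)\le\varepsilon\big(m\hat H(z-y)+\sqrt L\big)\qquad\text{for every level }y.$$

**Step 4: Cost of a continuous explanation.** Put
$$U(u)=\big[(1-8\varepsilon)m\hat K_M(u)-2\varepsilon\sqrt L\big]_+,$$
$$\mathcal A_s(\Delta)=\inf\Big\{\frac n{2ms^2}\sum_{j=-R}^{R-1}(y_{j+1}-y_j)^2+\sum_{j=-R}^{-1}U(-y_j)+\sum_{j=1}^RU(\Delta-y_j)\Big\}.$$
The infimum is over real sequences with $|y_{j+1}-y_j|\le\hat dL^{-1/5}$.

A *window* consists of $2R+1$ consecutive blocks. It raises an **alarm of amplitude** $z'-z$ if its first $R$ blocks certify $z$, its last $R$ blocks certify $z'$, and
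$$\mathcal A_s(z'-z)\ge\theta_n:=(1+3\varepsilon)\log(n/m),$$
where $s$ is the value of $\hat\sigma$ at its center. The alarm *covers* the times in its window.

## 4 Theoretical Results

We first state what the detector recovers, then what no method can recover, and finally what changes when both sides of the book are observed. Proofs are in Appendix A.

### 4.1 Recovery above the boundary

**Assumption 1 (Latent price).** *The process $Y^c$ does not depend on $n$. The drift is progressive and bounded. The volatility is adapted, takes values in a compact subset of $(0,\infty)$, and has Hölder continuous paths of some positive order. The number of jumps is fixed. Their times and sizes are deterministic and may depend on $n$. The sizes stay bounded, and the times stay bounded away from each other and from $0$ and $1$.*

Leverage and rough volatility are allowed.

**Assumption 2 (Noise).** *The density $f$ has a finite second moment, and $H$ is regularly varying at zero with index $\alpha>0$.*

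**Theorem 1 (Adaptive recovery).** *Under Assumptions 1 and 2, for every $\eta>0$, the following hold with probability tending to one.*

1. *Every alarm covers a jump time. In particular, there is no alarm when $J=0$.*
2. *Every jump with $|\Delta_k|\ge\delta_n(\sigma_{\tau_k})+\eta d_n$ is covered by an alarm. The covering alarm of largest absolute amplitude has amplitude within $\eta d_n/2$ of $\Delta_k$, and hence has the correct sign.*

**Remark 1 (Structural jump pressure).** Suppose all jumps satisfy the condition in part 2. Keep the largest alarm in each overlapping group and add the amplitudes. The sum estimates $J_1=\sum_k\Delta_k$ with error $o_p(d_n)$, even when each jump is vanishingly small compared with a typical noise value.

### 4.2 Impossibility below the boundary

**Assumption 3 (Likelihood-ratio tails).** *We have $\kappa<\infty$, and $K_{\log(1/|u|)}(u)/H(u)\to\kappa_\pm$ as $u\to0\pm$.*

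One of $\kappa_+$ and $\kappa_-$ may be infinite, as happens for one-sided noise.

**Theorem 2 (Matching lower bound).** *Let $Y^c=\sigma W$, with $\sigma$ constant, and let Assumption 2 hold. Suppose that either*

1. *Assumption 3 holds and $|\Delta_n|\le(1-\eta)\delta_n(\sigma)$ for some $\eta>0$, or*
2. *$n\Delta_n^2H(\Delta_n)=o(\log n)$.*

*Fix a compact interval $I\subset(0,1)$ of positive length. There are distributions for $\tau$ on $I$ such that the law of the data with $J_t=\Delta_n\mathbf 1\{t\ge\tau\}$ is at total variation distance $o(1)$ from the law with $J=0$.*

Under Assumptions 1–3, $\delta_n(\sigma)$ is therefore the exact boundary, and not knowing the noise law or the volatility costs nothing to first order. Applying Theorem 2 to both $\Delta_n$ and $-\Delta_n$ shows that, below the boundary, the direction cannot be guessed uniformly better than by a coin toss. Without Assumption 3, the two theorems still locate the critical size within a factor $(\log n)^{1/(2+\alpha)+o(1)}$.

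### 4.3 Both sides of the book under sparse spikes

Now observe
$$X_i^{\rm ask}=Y_{i/n}+\xi_i^{\rm ask},\qquad X_i^{\rm bid}=Y_{i/n}-\xi_i^{\rm bid}.$$
The errors are i.i.d., independent of $Y$, with a density $f$ on $[0,\infty)$ whose logarithm is Lipschitz there. Put $\beta=f(0)$.

Each quote is flagged with probability $\pi_n=n^{-\gamma}$, independently of everything else, where $1/3<\gamma\le\infty$. An adversary may replace the flagged quotes by arbitrary values. We assume Assumption 1 with $\sigma_t\le\bar\sigma$, and set
$$\bar d_n=(L/n)^{1/3},\qquad\mu=\gamma-1/3.$$

Take a Poisson process of intensity $\beta$ on $\mathbb R^2$. For locally absolutely continuous $g$, let $\nu_c(g)$ count its points strictly between the graphs of $g$ and $c\mathbf 1\{t\ge0\}$. With $\infty\cdot0=0$, define
$$\mathcal E_c=\inf_g\Big\{\frac1{2\bar\sigma^2}\int_{\mathbb R}\dot g^2+\mu\,\nu_c(g)\Big\},\qquad\Pi(c)=\mathbb P(\mathcal E_c>2/3).$$
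This is the energy of a taut string that pays $\mu$ for each quote it declares to be a spike.

**Theorem 3 (Optimal power in a two-sided book).** *Consider a single jump of size $\pm c\bar d_n$, with $c>0$, at a time in an interval $I$ as in Theorem 2.*

1. *There is a test depending only on $\bar\sigma$ and $\gamma$ whose size tends to zero and whose power is at least $\Pi(c)-o(1)$, against every adversary.*
2. *Let $Y^c=\bar\sigma W$ and let $\Pi$ be continuous at $c$. Any test whose size tends to zero against every adversary has worst-case power at most $\Pi(c)+o(1)$. The worst case is over jump times and adversaries.*
3. *The function $\Pi$ is nondecreasing, with $\Pi(0+)=0$ and $\Pi(\infty)=1$, and $0<\Pi(c)<1$ for every $c>0$.*

**Remark 2 (The exponent $1/3$).** The total variation distance between $f_u$ and $f$ is $O(|u|)$. For $|u|$ a small multiple of $\pi_n$, the two densities therefore have a common $\pi_n$-contamination, and the adversary can hide the jump completely. The rate $\bar d_n$ is thus unattainable when $\gamma<1/3$.

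## 5 Explicit Boundaries

**Corollary 1.** *Each density in Table 1 satisfies Assumptions 2 and 3, provided it has a finite second moment. Its boundary is asymptotic to the value shown.*

Table 1: Exact boundaries, all attained by the same detector.

| Noise density | $\alpha$ | $\delta_n(\sigma)$ |
|---|---|---|
| (a) Absolutely continuous, with Fisher information $I_f$ and $\int\lvert f'/f\rvert^pf<\infty$ for some $p>2$ | $2$ | $\Big(\dfrac{4\sigma^2\log^2n}{I_f\,n}\Big)^{1/4}$ |
| (b) Zero on $(-\infty,0)$, with $\log f$ Lipschitz on $(0,\infty)$ and $f(0+)=\beta$ | $1$ | $\Big(\dfrac{\sigma^2\log^2n}{2\beta n}\Big)^{1/3}$ |
| (c) $\log f$ Lipschitz on each half-line, with $0<f(0-)=\beta_0<f(0+)=\beta$ | $1$ | $\Big(\dfrac{(k_+^{-1}+k_-^{-1})\sigma^2\log^2n}{2n}\Big)^{1/3}$ |
| (d) Gamma with shape $\alpha\in(0,2)$ and rate $\beta$ | $\alpha$ | $\Big(\dfrac{\alpha\sigma^2\log^2n}{2\beta^\alpha\Gamma(2-\alpha)n}\Big)^{1/(2+\alpha)}$ |

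In row (c),
$$k_+=\beta_0\log(\beta_0/\beta)-\beta_0+\beta,\qquad k_-=\beta\log(\beta/\beta_0)-\beta+\beta_0.$$
This row describes ask quotes mixed with a fixed proportion of smoothly distributed spikes. Such spikes change the constant of row (b) but preserve its rate.

## 6 Conclusion and Future Directions

Jump separation can be replaced by a necessary and sufficient size condition, and this condition can be met without knowing the noise law. A second side of the book improves the rate and turns the threshold into a gradual transition.

The results are first-order asymptotics for independent noise. The detector uses an exhaustive search and slowly converging tolerances, so we make no finite-sample claim for it. Fast implementations, serially dependent noise and price discreteness remain open.

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

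Aït-Sahalia, Y., Jacod, J., & Li, J. (2012). Testing for jumps in noisy high frequency data. *J. Econometrics* 168, 207–222.

Baraud, Y., & Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* 46, 3767–3804.

Bibinger, M., Grüber, A., & Jirak, M. (2026). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.

Bibinger, M., Hautsch, N., & Ristig, A. (2026). Jump detection in high-frequency order prices. *J. Econometrics* 253, 106133. Comparisons refer to Theorem 2 of arXiv:2403.00819.

Bibinger, M., Jirak, M., & Reiß, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* 26, 2754–2790.

Bibinger, M., Neely, C., & Winkelmann, L. (2019). Estimation of the discontinuous leverage effect: Evidence from the NASDAQ order book. *J. Econometrics* 209, 158–184.

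Bingham, N., Goldie, C., & Teugels, J. (1987). *Regular Variation.* Cambridge University Press.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Chauhan, J., & Xu, F. A theoretical jump spike pressure framework for high-frequency prediction calibration. Preprint.

Huber, P. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Ingster, Yu., & Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Koike, Y. (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. *Stat. Inference Stoch. Process.* 20, 15–56.

Lee, S., & Mykland, P. (2012). Jumps in equilibrium prices and market microstructure noise. *J. Econometrics* 168, 396–406.

Ma, H., & Feng, L. (2026). Adaptive test for jump. arXiv:2605.20828.

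Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Statist.* 36, 270–296.

## A Detailed Theoretical Results

The function $H$ is even, continuous, and bounded away from zero outside each neighborhood of zero. Since $\sqrt H$ is subadditive, $H(u)\ge u^2/C$ for $|u|\le1$. Thus $\alpha\le2$. Also $d=n^{-1/(2+\alpha)+o(1)}$.

The uniform convergence theorem and Potter's bounds (Bingham et al., 1987, Theorems 1.5.2 and 1.5.6) give
$$\begin{aligned}
&H(xd)/H(d)\to|x|^\alpha&&\text{uniformly for bounded }x,\\
&H(xd)\le C|x|^{\alpha/2}H(d)&&\text{for }|x|\le1,\\
&H(xd)\ge C^{-1}\min\{|x|^{\alpha/2}H(d),1\}&&\text{for }|x|\ge1.
\end{aligned}\tag{1}$$
In expressions such as $k_\pm|x|^\alpha$, the subscript is the sign of $x$. For $k=(k_+^{-1/\alpha}+k_-^{-1/\alpha})^{-\alpha}$, elementary minimization gives
$$\min_{0\le a\le c}\int_{a-c}^a\sqrt{2k_\pm|x|^\alpha}\,dx=\frac2{2+\alpha}\sqrt{2k}\,c^{1+\alpha/2}.\tag{2}$$
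Throughout, $\rho=dL^{-1/8}$.

### A.1 Supporting Lemmas

**Lemma 1 (Clipped scores).** *Let $M\ge2$ and $0<\varepsilon\le1$ be arbitrary. Write $\psi=\psi_M(p,q)$ and $h=h(p,q)$.*

*(a) We have $\int\psi^2(p\vee q)\le4M^2h^2$ and $h^2/4\le D_M(p,q)\le\int\psi(p-q)$.*

*(b) If $h(p',p)\le\omega$ and $h(q',q)\le\omega$, then*
$$\Big|\int\psi(p'-p)\Big|\le\varepsilon h^2+\frac{5M^2\omega^2}\varepsilon,\qquad\Big|\int(e^\psi-1)(q'-q)\Big|\le\varepsilon h^2+\frac{5M^2e^{2M}\omega^2}\varepsilon.$$

*(c) If the $X_i$ are independent with densities $\mathbf r=(r_i)$, then for $x>0$,*
$$\mathbb P\Big(S_M(\mathbf p,\mathbf q)>\varepsilon\mathbf h^2(\mathbf p,\mathbf q)+\frac{16M^2}\varepsilon\big(\mathbf h^2(\mathbf r,\mathbf p)+x\big)\Big)\le e^{-x}.$$

*Proof.* (a) We have $|\sqrt p-\sqrt q|=\sqrt{p\vee q}\,(1-e^{-|\log(p/q)|/2})$. Hence $|\psi|\sqrt{p\vee q}\le2M|\sqrt p-\sqrt q|$, which is the first claim. The upper bound on $D_M$ follows from $e^\psi-1\ge\psi$.

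For the lower bound, use the function $\log(1+t)$ in the supremum, where $t=(\sqrt p-\sqrt q)/(2\sqrt p+2\sqrt q)$. Since $|t|\le1/2$, we have $\log(1+t)\ge t-t^2$. Therefore
$$D_M\ge\int(p-q)t-\int pt^2\ge h^2/2-h^2/4.$$

(b) Expanding $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ gives, for bounded $\phi$,
$$\Big|\int\phi(p'-p)\Big|\le2\omega\|\phi\|_{L^2(p)}+\omega^2\|\phi\|_\infty.$$
The same holds for $q$. Now use (a), $|e^\psi-1|\le e^M|\psi|$, and $2xy\le\varepsilon x^2+y^2/\varepsilon$.

(c) Put $\lambda=\varepsilon/(16M^2)$, $h_i=h(p_i,q_i)$ and $\omega_i=h(r_i,p_i)$. By (a), $\int r_i\psi_i^2\le8M^2h_i^2+2M^2\omega_i^2$. Since $|\lambda\psi_i|\le1$,
$$\log\mathbb Ee^{-\lambda\psi_i(X_i)}\le-\lambda\int r_i\psi_i+\lambda^2\int r_i\psi_i^2.$$
Applying (b) with $\varepsilon/2$ yields
$$\log\mathbb Ee^{\lambda S_M}\le\lambda\sum_i\big(\varepsilon h_i^2+16M^2\omega_i^2/\varepsilon\big).$$
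Markov's inequality finishes the proof. □

**Lemma 2 (Path estimates).** *Under Assumptions 1 and 2 the following hold. Parts (a) and (b) need only Assumption 1.*

*(a) For deterministic $w=w_n\in[1/n,1]$, with probability tending to one, $|Y_t^c-Y_{t'}^c|\le C\sqrt{wL}$ whenever $|t-t'|\le w$.*

*(b) For deterministic $t_0<\dots<t_k$ with spacing $w$, and for $s>0$ and $0<\varepsilon<1$,*
$$Q=\frac1{2s^2w}\sum_{j<k}\Big(\int_{t_j}^{t_{j+1}}(\sigma_t\wedge s)\,dW_t\Big)^2\quad\text{satisfies}\quad\mathbb Ee^{(1-\varepsilon)Q}\le\varepsilon^{-k/2}.$$

*(c) The path $Y$ is uniformly within $\rho/2$ of a step function with $O_p(\rho^{-2})$ pieces.*

*(d) $\sup_t|\tilde\sigma_t-\sigma_t|=O_p(n^{-a})$ for some $a>0$.*

*Proof.* Part (a) is the exponential martingale inequality with a union bound over $O(n)$ intervals.

For (b), each increment $\zeta$ has conditional moment generating function at most $e^{\lambda^2s^2w/2}$. Integrating over a centered Gaussian $\lambda$ with variance $(1-\varepsilon)/(s^2w)$ bounds the conditional mean of $e^{(1-\varepsilon)\zeta^2/(2s^2w)}$ by $\varepsilon^{-1/2}$. Iterate over the increments.

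For (c), stop the martingale part each time it moves by $\rho/4$. By optional stopping, the expected number of stops is $O(\rho^{-2})$. The drift and jumps need $O(\rho^{-1})$ further pieces.

For (d), take $w=n^{-1/8}$. Only $O(1)$ terms in Step 2 are affected by jumps, and they contribute $O(w^{1/4})$ to any average. At the remaining grid points, Chebyshev's inequality and (a) give
$$\max_j|\bar X(jw)-\mathbb E\xi_1-Y_{jw}|=O_p(w^{3/2}).$$
By (a), truncation is inactive in the remaining terms with probability tending to one. Each then equals $w^{-1}(\int\sigma\,dW)^2+O_p(\sqrt{wL})$, uniformly.

The variables $w^{-1}[(\int\sigma\,dW)^2-\int\sigma^2dt]$ are martingale differences bounded in eighth moment. By Burkholder's inequality, each average of them has eighth moment $O(w^2)$. The largest of the $O(1/w)$ averages is thus $O_p(w^{1/8})$. Hölder continuity of $\sigma$ completes the proof. □

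**Lemma 3 (Noise pilot).** *With probability tending to one, there is a shift $a$, determined by $Y$ and the training data, such that*
$$h^2(\hat f,f_a)\le L^{-\alpha/32}H(d),\qquad\sup_t|Y_t-a|\le2n,\qquad d/2\le\hat d\le4d.$$

*Proof.* Condition on $Y$, and let $r_i=f_{Y_{i/n}}$.

*Approximation.* Choose a mesh $\rho'\in\mathbb G\cap[\rho/2,\rho]$. Averaging $\sqrt f$ over cells $C$ of length $\rho'$ has squared $L^2$ error
$$\frac1{2\rho'}\sum_C\iint_{C\times C}\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2dx\,dy\le\sup_{|u|\le\rho}H(u).$$
Discarding the cells outside $[-1/\rho,1/\rho]$ and rounding the heights adds $O(\rho^2)=O(H(\rho))$, by the second moment assumption. Normalizing at most doubles the $L^2$ error. Together with Lemma 2(c) and (1), this gives a candidate $\mathbf p^*$, depending only on $Y$, with
$$\mathbf h^2(\mathbf r,\mathbf p^*)\le CL^{-\alpha/16}nH(d),\qquad\operatorname{pen}(\mathbf p^*)=O_p(L^{7/4}d^{-2})=O_p\big(L^{-1/4}nH(d)\big).$$

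*Selection.* There are at most $n^{Ck}$ candidates with $k$ pieces. Apply Lemma 1(c) with clipping level $2$, tolerance $1/16$ and $x=\operatorname{pen}(\mathbf q)/1024$. A union bound over $\mathbf q$ shows that, with probability tending to one,
$$\operatorname{crit}(\mathbf p^*)\le1024\,\mathbf h^2(\mathbf r,\mathbf p^*)+\operatorname{pen}(\mathbf p^*).$$
By Lemma 1(a),
$$S_2(\mathbf p,\mathbf q)+S_2(\mathbf q,\mathbf p)=\sum_i\int\psi_i(p_i-q_i)\ge\mathbf h^2(\mathbf p,\mathbf q)/4.$$
Hence $\operatorname{crit}(\mathbf p)+\operatorname{crit}(\mathbf q)\ge\mathbf h^2(\mathbf p,\mathbf q)/8$. The minimizer $\hat{\mathbf p}=(\hat f_{\hat x_i})$ therefore satisfies $\mathbf h^2(\hat{\mathbf p},\mathbf p^*)\le16\operatorname{crit}(\mathbf p^*)$, and so
$$\mathbf h^2(\hat{\mathbf p},\mathbf r)=O_p\big(L^{-\alpha/16}nH(d)\big).$$
Take the index $i$ with the smallest summand and set $a=Y_{i/n}-\hat x_i$. This gives the first two claims.

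*Scale.* The triangle inequality gives $\sup_u|\hat H(u)^{1/2}-H(u)^{1/2}|=o(H(d)^{1/2})$. By (1), $nu^2\hat H(u)$ is then below $L^2$ on $(0,d/2]$ and above $L^2$ on $[2d,4d]$. □

Put $Z=Y-a$. Let $\Omega_n$ be the event on which Lemma 3 holds and $Y^c$ oscillates by at most $CdL^{-1/4}$ over any two adjacent blocks. Its probability tends to one by Lemma 2(a). On this event,
$$mH(d)\asymp\sqrt L,\qquad\theta_n\sim\frac{2L}{2+\alpha}.$$
Write $\mathbb P'$ for probability conditional on the latent processes and the training data. The next two lemmas hold uniformly on $\Omega_n$ for large $n$.

**Lemma 4 (Certificates).** *In (a) and (b), suppose that $|Z-y|\le\rho$ on a block, where $y$ is a level.*

*(a) The block fails to certify $y$ with $\mathbb P'$-probability at most $e^{-L^{1/4}}$.*

*(b) It certifies a given level $z$ with $\mathbb P'$-probability at most $e^{-U(z-y)}$.*

*(c) If $|u|\ge dL^{4/\alpha}$, then $U(u)\ge L^2$.*

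*(d) Fix $0<k_\pm<\kappa_\pm$ and $C_0,\eta>0$, and let $V(x)=\min\{k_\pm|x|^\alpha,C_0\}$. Then $U(xd)\ge mH(d)(V(x)-\eta)_+$ for all real $x$.*

*Proof.* For $|u|\ge dL^{4/\alpha}$, Lemma 3 and (1) give $m\hat H(u)\ge L^{5/2}/C$. Since $\hat K_M\ge\hat H/4$, this proves (c).

In (a) and (b), each observation has a density within Hellinger distance $\omega$ of $\hat f_y$, where $m\omega^2\le CL^{1/2-\alpha/32}$. Note that $M^4e^{2M}=L^{o(1)}$.

(a) For a competing level $y'$, apply Lemma 1(c) with $\varepsilon/2$ and
$$x=\frac{m\hat H(y-y')+\sqrt L}{128M^4}.$$
The required inequality fails with probability at most $e^{-x}$. There are $L^{O(1)}$ competitors within $dL^{4/\alpha}$ of $y$, each with $x\ge L^{1/3}$. There are $n^{O(1)}$ others, each with $x\ge L^2$. Summing gives (a).

(b) Let $\psi=\psi_M(\hat f_z,\hat f_y)$ and $u=z-y$. Certification of $z$ implies
$$\sum_i\psi(X_i)\ge m\int\hat f_z\psi-\varepsilon\big(m\hat H(u)+\sqrt L\big).$$
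By Lemma 1(b) and $\log x\le x-1$,
$$\log\mathbb E'e^{\sum_i\psi(X_i)}\le m\int\hat f_y(e^\psi-1)+\varepsilon\big(m\hat H(u)+\sqrt L\big).$$
Markov's inequality and $\hat H\le4\hat K_M$ give (b).

(d) Choose a fixed $M_0$ such that $K_{M_0}(u)\ge k_\pm H(u)$ near zero. Insert the translate by $a$ of $\psi_{M_0}(f_u,f)$ into the supremum defining $\hat K_M(u)$. Lemma 1(a,b) gives, uniformly in $u$,
$$\hat K_M(u)\ge(1-8\varepsilon)K_{M_0}(u)-o(H(d)).$$
For bounded $x$, the claim follows from the first line of (1). For $|x|$ beyond a large constant, use $K_{M_0}\ge H/4$ and the last line of (1). □

**Lemma 5 (Least cost of imitation).** *For fixed $c,s>0$,*
$$\liminf_{n\to\infty}\ \inf_{|\Delta|\ge cd}\frac{\mathcal A_s(\Delta)}L\ge\frac2{2+\alpha}\,\frac{\sqrt{2\kappa}}s\,c^{1+\alpha/2}.$$

*Proof.* Take $V$ as in Lemma 4(d), with $C_0>\max\{k_+c^\alpha,k_-c^\alpha\}$, and write $V_\eta=(V-\eta)_+$. Consider an admissible sequence $y_j=dx_j$.

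If $V(-x_j)>2\eta$ for all $j<0$, its cost is at least $\eta RmH(d)\asymp L^{7/6}$. We may therefore assume that $V(-x_{j_-})\le2\eta$ for some $j_-<0$. Likewise, we may assume that $V(\Delta/d-x_{j_+})\le2\eta$ for some $j_+>0$.

For $j<0$, the arithmetic–geometric mean inequality and $nd^2H(d)=L^2$ give
$$\frac{nd^2(x_{j+1}-x_j)^2}{2ms^2}+mH(d)V_\eta(-x_j)\ge\frac Ls\,|x_{j+1}-x_j|\sqrt{2V_\eta(-x_j)}\ge\frac Ls\Big|\int_{-x_j}^{-x_{j+1}}\sqrt{2V_{2\eta}}\Big|.$$
The last inequality holds because $V$ is uniformly continuous and the steps are $O(L^{-1/5})$.

Sum over $j_-\le j<0$. Argue in the same way for $0<j\le j_+$, pairing each $U$-term with the preceding increment. The function $V_{2\eta}$ vanishes on an interval containing both $-x_{j_-}$ and $\Delta/d-x_{j_+}$. The total cost is therefore at least
$$\frac Ls\Big|\int_{-x_0}^{\Delta/d-x_0}\sqrt{2V_{2\eta}}\Big|.$$
This interval has length at least $c$. Since $V$ is monotone on each half-line, the smallest such integral is over an interval of length $c$ containing zero. Let $\eta\downarrow0$, apply (2), and let $k_\pm\uparrow\kappa_\pm$. □

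### A.2 Proof of Theorem 1

It suffices to analyze each run separately. By Lemma 2(d), with probability tending to one, the value $s$ used in each window bounds $\sigma$ throughout that window and is within $3\varepsilon$ of it. In particular, $s$ ranges over $O(M)$ deterministic values, all at least $\varepsilon$.

**Step 1: Distant levels.** For each jump-free block, let $y$ be the level nearest to $Z$ at its first observation. On $\Omega_n$ we have $|Z-y|\le\rho$ on that block. Lemma 4(b,c) and a union bound show that, with probability tending to one, no such block certifies a level farther than $dL^{4/\alpha}$ from its $y$. This leaves $L^{O(1)}$ relevant pairs $(z,z')$ in each window.

**Step 2: False alarms.** Fix a possible value of $\hat d$, a jump-free window, and a value $s$. Work on the part of $\Omega_n$ where $\hat d$ has this value and $\sigma\le s$ in the window. Let $y_{-R},\dots,y_R$ be the levels from Step 1. Let $Q$ be the variable of Lemma 2(b) for the first observation times of the blocks.

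The sequence $(y_j-z)$ is admissible in the definition of $\mathcal A_s$. Its increments differ from the martingale increments by $O(dL^{-3})$. Its quadratic term thus differs from $Q$ by $O(RM^2L^{-3/2})=o(1)$. If $\mathcal A_s(z'-z)\ge\theta_n$, it follows that
$$\sum_{j<0}U(z-y_j)+\sum_{j>0}U(z'-y_j)\ge\theta_n-Q-1.$$
The blocks are independent under $\mathbb P'$. By Lemma 4(b), all $2R$ certificates occur with conditional probability at most
$$\min\{1,e^{Q+1-\theta_n}\}\le e^{(1-\varepsilon)(Q+1-\theta_n)}.$$
This bound does not involve $\hat f$.

Sum over the relevant pairs and take expectations using Lemma 2(b). Then sum over windows, values of $s$, and the at most four values of $\hat d$. Since $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$, and $n/m\ge n^{1/3}$ for large $n$, the result is at most
$$L^{O(1)}\,\varepsilon^{-R}\,n^{-\varepsilon/3}.$$
This tends to zero because $R\log M=o(\varepsilon L)$, which proves part 1.

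**Step 3: Detection.** Fix a jump $(\tau,\Delta)$. All windows covering $\tau$ lie in a deterministic interval of length $O(d^2L^{-5/6})$. By Doob's inequality, $Y^c$ oscillates there by $O_p(dL^{-5/12})=o_p(\rho)$.

Let $z$ and $z'$ be the levels nearest to $Z_{\tau-}$ and $Z_\tau$. At least one run contains the window centered on the block of $\tau$. By Lemma 4(a), with probability tending to one, its first $R$ blocks certify $z$ and its last $R$ blocks certify $z'$. Moreover, $z'-z=\Delta+o(d)$.

The bound in Lemma 5 exceeds $2/(2+\alpha)$ exactly when $cd>\delta_n(s)$. Since $\mathcal A_s$ is nonincreasing in $s$, applying that lemma on a sufficiently fine finite grid of values $(c,s)$ handles the random value $\sigma_\tau$. Thus $|\Delta|\ge\delta_n(\sigma_\tau)+\eta d$ implies $\mathcal A_s(z'-z)\ge\theta_n$ for large $n$, and an alarm is raised.

**Step 4: Amplitude.** The windows covering $\tau$ involve $O(R)$ blocks. By Lemma 4(b,d), such a block before $\tau$ certifies a given level farther than $\eta d/8$ from $z$ with probability at most $e^{-\sqrt L/C}$. The same holds after $\tau$, with $z'$ in place of $z$. Step 1 and a union bound exclude all these events.

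Each half of a window contains a jump-free block. Every covering alarm therefore has amplitude within $\eta d/4$ of either $0$ or $z'-z$. By Step 3, the largest is of the second kind. □

### A.3 Lower Bounds

Let $Y^c=\sigma W$. A *profile* is a compactly supported function $v$, Lipschitz on $(-\infty,0)$ and on $[0,\infty)$, with $v(0)-v(0-)=\Delta$. For $\tau\in\mathbb Z/n$, put $v_i=v(i/n-\tau)$ and
$$\log\Lambda_v=\frac1{2\sigma^2}\int\dot v^2-\frac1\sigma\int\dot v(t-\tau)\,dW_t+\sum_i\log\frac{f(\xi_i)}{f(\xi_i+v_i)}.\tag{3}$$
The value $+\infty$ is allowed. For two channels, $f$ denotes the joint density of the additive errors, and $v_i$ is added to both coordinates.

The next lemma is a form of the truncated second moment method (Ingster & Suslina, 2003) in which the profile may depend on the noise.

**Lemma 6.** *Let $\mathcal V$ be a finite set of profiles supported in $[-w,w]$. Let $\tau_1,\dots,\tau_N\in\mathbb Z/n$ be such that the intervals $[\tau_j-w,\tau_j+w]\subset(0,1)$ are disjoint. For $B>0$, put $p=\mathbb P(\min_{v\in\mathcal V}\Lambda_v\le B)$. Then every test $\varphi$ satisfies*
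$$\frac1N\sum_j\mathbb E_{\tau_j}(1-\varphi)\ge p\,\mathbb E_0(1-\varphi)-\sqrt{|\mathcal V|B/N},$$
*where $\mathbb E_\tau$ refers to a jump $\Delta$ at $\tau$ and $\mathbb E_0$ to no jump.*

*Proof.* The function $g=\Delta\mathbf 1\{t\ge0\}-v$ is Lipschitz. Let $\mathsf T_{j,v}$ add $g(\cdot-\tau_j)/\sigma$ to $W$ and $v(i/n-\tau_j)$ to $\xi_i$. Whatever $v$ is, this changes the observations by adding exactly the jump at $\tau_j$. By the Cameron–Martin formula, $\Lambda_v$ is the likelihood ratio of the transformed law to the original law, evaluated at the transformed point.

Split $\{\min_v\Lambda_v\le B\}$ according to the first $v$ with $\Lambda_v\le B$. Push each piece forward by its own $\mathsf T_{j,v}$ and add the resulting measures. The sum has mass $p$ and a density $G_j\le|\mathcal V|B$ with respect to the original law. It satisfies
$$\mathbb E_{\tau_j}(1-\varphi)\ge\mathbb E_0[G_j(1-\varphi)].$$
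Each $G_j$ depends only on the Brownian increments and noise in its own interval. The $G_j$ are therefore independent, and their average has mean $p$ and variance at most $|\mathcal V|B/N$. Apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.** By Lemma 6, it suffices to find one profile and a bound $B=o(N)$ with $\mathbb P(\Lambda_v\le B)\to1$. We take $\Delta_n>0$, since reflecting the profile in time handles negative jumps. Steps 1–3 treat case 1.

**Step 1: The profile.** Write $\Delta_n=c_nd$, with $c_n\le c<(\sigma^2/2\kappa)^{1/(2+\alpha)}$. Let $a$ attain the minimum in (2) for $\kappa_\pm$. A side with infinite $\kappa_\pm$ receives length zero.

Start $v^0$ at $v^0(0)=a$ and $v^0(0-)=a-c$. As $|t|$ increases, move it toward zero at speed $\sigma\sqrt{2(\kappa_\pm|v^0|^\alpha+\eta')}$, and stop it on arrival. For small $\eta'>0$, (2) gives
$$\mathcal I:=\int\Big[\frac{(\dot v^0)^2}{2\sigma^2}+\kappa_\pm|v^0|^\alpha\Big]dt\le\frac1\sigma\int_{a-c}^a\sqrt{2(\kappa_\pm|x|^\alpha+\eta')}\,dx<\frac2{2+\alpha}.$$
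Set $\ell=d^2/L$ and $v(t)=(c_n/c)\,d\,v^0(t/\ell)$. There is room in $I$ for $N\asymp1/\ell=n^{2/(2+\alpha)+o(1)}$ translates.

The first term of (3) is at most $L\int(\dot v^0)^2/(2\sigma^2)$, and the second is $O_p(\sqrt L)$. Since $n\ell H(d)=L$, (1) gives
$$\sum_{i:\,v_i\ne0}\kappa_\pm H(v_i)\le L\int\kappa_\pm|v^0|^\alpha+o(L).\tag{4}$$

**Step 2: The clipped part.** Let $\lambda_i$ be the $i$th summand in (3). It has the law of $\log(p/q)$ under $p$, where $p=f_{v_i}$ and $q=f$. Fix $M_0\ge3$ and let $\psi_i$ be $\lambda_i$ clipped at $\pm M_0$. Then $\lambda_i\le\psi_i+(\lambda_i-M_0)_+$.

On $\{p<e^{-M_0}q\}$ we have $q\le3(\sqrt p-\sqrt q)^2$, and elsewhere $qe^\psi\le p$. Hence
$$\mathbb E\psi_i\le K_{M_0}(v_i)+3e^{-M_0}H(v_i)\le\big(\kappa_\pm+3e^{-M_0}+o(1)\big)H(v_i),$$
where the last step uses Assumption 3. By Lemma 1(a), $\operatorname{Var}\sum_i\psi_i=O(L)$.

**Step 3: The excess.** The derivative in $x$ of the maximized integrand of $D_x(p,q)$ is at least $(p-qe^x)_+\ge\frac12p\,\mathbf 1\{p>qe^{x+1}\}$. Also $\log(1/|v_i|)\ge L/5$ for large $n$. Integrating in $x$ gives
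$$\mathbb E\min\{(\lambda_i-M_0)_+,L/6\}\le2\big(K_{\log(1/|v_i|)}(v_i)-K_{M_0-1}(v_i)\big)\le r(M_0)H(v_i)$$
for large $n$. Here $r(M_0)\to0$ as $M_0\to\infty$, by Assumption 3 and the definition of $\kappa_\pm$.

For $0<x<1/6$, capping the summands at $L/6$ does not affect whether their sum exceeds $xL$. Thus
$$\mathbb P\Big(\sum_i(\lambda_i-M_0)_+>xL\Big)\le Cr(M_0)/x.$$
Combine this with Step 2 and (4), letting first $n\to\infty$ and then $M_0\to\infty$. We obtain $\log\Lambda_v\le(\mathcal I+o_p(1))L$. Take $B=n^{\mathcal I'}$ with $\mathcal I<\mathcal I'<2/(2+\alpha)$.

**Step 4: Case 2.** Put $a_n=n\Delta_n^2H(\Delta_n)/L\to0$ and $w=\Delta_n^2/(\sqrt{a_n}L)$. Then $\Delta_n\to0$, and $H(u)\ge u^2/C$ gives $w=O(n^{-1/2})$. Use the profile $v(t)=\Delta_n(1-t/w)_+\mathbf 1\{t\ge0\}$.

The Brownian terms in (3) are $o_p(L)$. Moreover,
$$\sum_iH(v_i)\le C(nw+1)H(\Delta_n)\to0,$$
so the noise likelihood ratio tends to one in probability. Take $N=\lfloor n^{1/3}\rfloor$ and $B=n^{1/4}$. □

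### A.4 Proof of Theorem 3

By symmetry we consider an upward jump. Around a time $\tau$, measure price in units of $\bar d_n$ and time in units of $\ell=\bar d_n^2/L$. Note that $n\ell\bar d_n=1$. Put $T=\lceil L^{1/4}\rceil$, and take $\varepsilon$ from Section 3.

**Step 1: The test and its size.** In these coordinates, let $\nu^n(g)$ count the asks below $g-\varepsilon$ and the bids above $g+\varepsilon$ at times $|t|\le T$. Define
$$\mathcal E^n_\tau=\inf_g\Big\{\frac1{2\bar\sigma^2}\int_{-T}^T\dot g^2+\mu\,\nu^n(g)\Big\}.$$
Reject if $\mathcal E_\tau^n>2/3+3\varepsilon$ for some $\tau\in(\ell/L)\mathbb Z$ whose window lies in $[0,1]$.

Under the null, let $g$ interpolate the rescaled price linearly at spacing $1/T$. On the event of Lemma 2(a), the interpolation error is $O(T^{-1/2})<\varepsilon$ in every window. Only flagged quotes can then be counted, so
$$L\mathcal E^n_\tau\le Q+1+\mu LF.$$
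Here $Q$ is as in Lemma 2(b), with $s=\bar\sigma$ and $2T^2$ increments, and $F$ is the number of flags in the window. The variables $Q$ and $F$ are independent.

If $\gamma=\infty$, then $F=0$. Otherwise
$$\mathbb Ee^{(1-\varepsilon)\mu LF}\le\exp\big(CTn\ell\,\pi_nn^{(1-\varepsilon)\mu}\big)\le\exp(CTn^{-\varepsilon\mu})\to1.$$
By Markov's inequality, each window contributes at most $C\varepsilon^{-T^2}n^{-2/3-\varepsilon}$ to the size. There are $n^{2/3}L^{O(1)}$ windows, so the size tends to zero.

**Step 2: Power.** Take the grid time nearest to the jump, and subtract the pre-jump price. Its window contains no flags with probability tending to one, and the rescaled continuous fluctuation is $O_p(\sqrt{T/L})$. The rescaled asks and bids therefore converge in law to independent Poisson processes of intensity $\beta$ above and below $c\mathbf 1\{t\ge0\}$. By Skorokhod's theorem, assume that the convergence is almost sure.

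We claim that $\liminf_n\mathcal E_\tau^n\ge\mathcal E_c$. Take near-minimizers $g_n$ along a subsequence of bounded cost. Bounded energy makes them equicontinuous. The values $g_n(0)$ are bounded, since otherwise $g_n$ would pass arbitrarily many quotes on the wrong side.

A further subsequence thus converges locally uniformly to some $g$. The energy is lower semicontinuous, and each point counted by $\nu_c(g)$ is eventually counted by $\nu^n(g_n)$. This proves the claim and part 1.

**Step 3: Reduction to finitely many paths.** Almost surely, $\mathcal E_c$ is the infimum over a fixed countable family of polygons that agree with the step outside a compact set.

To see this, take $g$ of finite cost. Every horizontal half-strip contains infinitely many points, so $\liminf_{t\to\infty}|g(t)-c|=0$. Choose $t_0>0$ with $r=|g(t_0)-c|$ small. For $t>t_0$, clip $g(t)-c$ at $\pm r(1-t+t_0)_+$. This adds at most $r^2$ to $\int\dot g^2$ and counts no new points. Do the same on the left.

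Finitely many Poisson points may now lie on the graph. Small local moves toward the step detach them without increasing the count. The count is then unchanged by sufficiently small uniform perturbations on a fixed compact set. Approximation in the Sobolev space $H^1$ by polygons with vertices in $\mathbb Q\times c\mathbb Q$ proves the assertion.

Consequently, for each $\eta>0$ there are a finite family $\mathcal G$ of these polygons and an $\eta'>0$ such that
$$\mathbb P\Big(\min_{g\in\mathcal G}\Big\{\frac1{2\bar\sigma^2}\int\dot g^2+\mu\nu_c(g)\Big\}<\frac23-\eta'\Big)\ge\mathbb P(\mathcal E_c<2/3)-\eta.\tag{5}$$

**Step 4: Converse.** Use the profiles
$$v(t)=\bar d_n\big(c\mathbf 1\{t\ge0\}-g(t/\ell)\big),\qquad g\in\mathcal G,$$
and choose $C_0$ with $|v|<C_0\bar d_n$ for all of them. Under both hypotheses, let the adversary replace each flagged error by an independent uniform variable on $[-C_0\bar d_n,0]$. The errors are then i.i.d., so Lemma 6 applies.

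With probability tending to one, no quote in the support of the profiles is flagged. Quotes whose shifted error remains nonnegative contribute $O(\bar d_n)$ each to (3), and $O(1)$ in total. Every other quote contributes
$$\log(\bar d_n/\pi_n)+O(1)=(\mu+o(1))L.$$
These are exactly the quotes between the step and $g$. Hence the variables $L^{-1}\log\Lambda_v$ converge jointly in law to the costs in (5).

Apply Lemma 6 with $N\asymp1/\ell=n^{2/3+o(1)}$ and $B=n^{2/3-\eta'}$, and let $\eta\downarrow0$. The worst-case power is at most $\mathbb P(\mathcal E_c\ge2/3)+o(1)$.

**Step 5: The function $\Pi$.** For unit intensity and a unit step, let $e_k=\inf\{\int\dot g^2:\nu_1(g)\le k\}$. By scaling, $\mathcal E_c$ has the law of $\min_{k\ge0}(\lambda e_k+\mu k)$, where $\lambda=\beta c^3/(2\bar\sigma^2)$.

If $[-t,t]\times[0,1]$ contains no point, a linear ramp gives $e_0\le1/(2t)$. Conversely, $\int\dot g^2\le1/(16t)$ forces $|g-g(0)|\le1/4$ on $[-t,t]$. Thus $e_k\ge1/(16t)$ whenever both $(0,t)\times(3/4,1)$ and $(-t,0)\times(0,1/4)$ contain more than $k$ points.

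It follows that $0<e_k<\infty$ almost surely. It also follows that
$$\lambda^*=\max_{k:\,\mu k<2/3}\frac{2/3-\mu k}{e_k}\in(0,\infty)$$
takes arbitrarily large and arbitrarily small values with positive probability. Finally,
$$\Pi(c)=\mathbb P(\lambda^*<\lambda),\qquad\mathbb P(\mathcal E_c\ge2/3)=\mathbb P(\lambda^*\le\lambda).$$
This proves part 3. The two probabilities agree at continuity points of $\Pi$, which completes part 2. □

### A.5 Proof of Corollary 1

If $H(u)\sim c_H|u|^\alpha$, put $k_\pm=c_H\kappa_\pm$ and $k=c_H\kappa$. Then
$$\delta_n(\sigma)\sim\Big(\frac{\sigma^2L^2}{2kn}\Big)^{1/(2+\alpha)}.$$
The maximized integrand of $D_M(p,q)$ lies in $[0,Mp+q]$ and increases with $M$ to $p\log(p/q)-p+q$.

**Row (a).** Differentiability of $\sqrt f$ in quadratic mean gives $H(u)\sim I_fu^2/4$. Since $f^{1/p}$ has a $p$-integrable derivative,
$$\int|f_u^{1/p}-f^{1/p}|^p=O(|u|^p).$$
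For fixed $\eta>0$, the set $\{|\log(f_u/f)|>\eta\}$ therefore has mass $O(|u|^p)$ under both densities. It contributes $o(u^2)$ to $H$ and to $K_M$, uniformly for $2\le M\le\log(1/|u|)$. Off this set, the ratio of the integrands of $K_M$ and $H$ is $2+O(\eta)$. Thus Assumption 3 holds with $\kappa_\pm=2$, and $k=I_f/8$.

**Rows (b) and (c).** Outside the interval between $0$ and $u$, all the divergences receive $O(u^2)$. On that interval, $(f_u,f)$ tends to $(\beta_0,\beta)$ for $u>0$ and to $(\beta,\beta_0)$ for $u<0$, where $\beta_0=0$ in row (b). This gives $\alpha=1$, Assumption 3, and the stated $k_\pm$. In row (b), $k_+=\beta$ and $k_-=\infty$.

**Row (d).** Fix $T\ge2$. For $x>T|u|$ we have $|\log(f_u/f)|\le C|u|(1+1/x)$. This region contributes $O(T^{\alpha-2}|u|^\alpha+u^2)$ to every divergence.

On the remaining region, substitute $x=|u|y$ and use dominated convergence, and then let $T\to\infty$. After division by $|u|^\alpha$, the quantities $H(u)$ and $K_M(u)$ converge to the integrals of their integrands evaluated at
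$$p(y)=\frac{\beta^\alpha}{\Gamma(\alpha)}(y\mp1)_+^{\alpha-1},\qquad q(y)=\frac{\beta^\alpha}{\Gamma(\alpha)}y_+^{\alpha-1}.$$
For $u>0$, the same holds for the unclipped divergence $K_\infty(u)$.

For $u<0$, $p$ has positive mass where $q=0$, so $k_-=\infty$. For $u>0$, monotone convergence in $M$ gives $k_+=\lim_{u\downarrow0}K_\infty(u)/u^\alpha$. Assumption 3 follows by sandwiching between $K_M$ and $K_\infty$.

It remains to compute this limit. We have
$$K_\infty(u)=\beta u+(1-\alpha)\,\mathbb E\log(1+u/\xi_1).$$
For $\alpha=1$ this gives $k=\beta$. Otherwise,
$$K_\infty''(u)=(\alpha-1)\,\mathbb E(\xi_1+u)^{-2}\sim(\alpha-1)\beta^\alpha\Gamma(2-\alpha)u^{\alpha-2}.$$
Integrate twice, using $K_\infty(0)=0$ and, when $\alpha>1$, $K_\infty'(0+)=0$. This yields $k=k_+=\beta^\alpha\Gamma(2-\alpha)/\alpha$. □
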